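\documentclass{llncs}
\usepackage{amsmath}
\begin{document}
\title{Simple Recursive Games without Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a simple recursive game with $n$ terminals and $m\ge n$ arcs.
Andersson, Hansen, Miltersen and S\o{}rensen proved that the value of a
given starting position, and optimal strategies from that position, can
be found by a deterministic comparison-based algorithm in time
$O(m+m(\log^* m-\log^*\frac mn))$. We give a short proof whose only
outside ingredient is linear-time median finding. It keeps the search
scheme of Gabow and Tarjan but builds no auxiliary games. The algorithm
only permutes a list of terminals, and one lemma both directs the search
and supplies the strategies. As by-products, we solve the same problem,
again by comparisons, in deterministic time $O(m+n\log^* n)$ and, with
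randomization, in expected time $O(m)$.
\end{abstract}

\section{Introduction}
The winner of a reachability game on a graph can be found in linear time
by working backwards from the target. This method is known as
\emph{retrograde analysis}, or as computing an \emph{attractor}
\cite{Thompson,Condon}. It extends to games with real payoffs once the
payoffs have been sorted. If only one starting position is of interest,
most of the sorting can be avoided. The purpose of this paper is to give
a simpler proof of that fact.

\subsection{Simple Recursive Games}
A \emph{simple recursive game} \cite{AHMS}, also called a
\emph{deterministic graphical game} \cite{Washburn}, is played on a
finite digraph with a starting vertex $v_0$. A vertex with no outgoing
arc is a \emph{terminal} $t$ and carries a real payoff $p(t)$. Every
other vertex belongs to Max or to Min, and its owner chooses the arc by
which play leaves it. Max receives $p(t)$ from Min if play ends in $t$,
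and $0$ if play never ends. A \emph{positional strategy} fixes one arc at
each vertex of its player.

A \emph{weak solution} consists of a number $y$, the value, and two
positional strategies. From $v_0$, and against any opponent, the one for
Max must secure at least $y$ and the one for Min at most $y$. We write
$n$ for the number of terminals and $m$ for the number of arcs, and, as
in \cite{AHMS}, assume $m\ge n\ge1$. All our algorithms are
\emph{comparison-based}: they run on a random access machine and inspect
payoffs only by comparing them with each other and with $0$.

The main theorem of Andersson, Hansen, Miltersen and S\o{}rensen
\cite{AHMS} is that a weak solution can be found deterministically in
time $O(m+m(\log^* m-\log^*\frac mn))$. Their proof adapts the bottleneck
search of Gabow and Tarjan \cite{GT} by means of \emph{coarsening}. In
each round, groups of terminals are merged, the resulting sorted game is
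solved, vertices with irrelevant values are deleted, and one group is
unmerged. This rests on a solver for sorted games, a lemma on merging
proved through min/max formulas, a lemma on deleting arcs, and a separate
procedure that recovers strategies from the value. Andersson
\cite{Andersson} extended the method to all functions computed by min/max
circuits. His version also forms coarse instances, and for games it
relies on \cite{AHMS} for the sorted case and for the strategies.

Whether linear time is possible was the main question left open in
\cite{AHMS}. Chechik, Kaplan, Thorup, Zamir and Zwick \cite{CKTZZ}
claimed a deterministic linear-time algorithm, but Gorbachev
\cite{Gorbachev} gave a counterexample to it. He also showed that the
problem is at least as hard as finding a bottleneck path in a digraph,
for which linear time has been an open question since \cite{GT}.

\subsection{Our Results}
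\subsubsection*{A Shorter Proof of the Almost-Linear Bound.}
Retrograde analysis can be run on the terminals in \emph{any} order,
sorted or not. What it has marked at a given stage depends only on the
\emph{set} of terminals used so far, and the order of the marks gives a
strategy for each player (Lemma~\ref{lem:sweep}). So it suffices to
permute the terminals until the one that causes $v_0$ to be marked stands
in its sorted position. This removes merging and unmerging, deletion,
min/max formulas, tie-breaking and the separate recovery of strategies.
The number of rounds can be read off directly, with no recurrence to
solve. The whole proof consists of Sections~\ref{sec:prelim}
and~\ref{sec:main}.

The ingredients that remain are not ours. Lemma~\ref{lem:sweep} is the
classical attractor argument, implemented with counters as for Horn
formulas \cite{DG}. Alternating an incremental search with ever finer
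median splitting is the idea of \cite{GT}. Our contribution is to show
that these two suffice when applied to the unmodified game.

\subsubsection*{Two Faster Algorithms.}
Since the game never changes, marks can be kept from one round to the
next, and an attempt that grows too expensive can be undone.
Section~\ref{sec:trials}, which the proof above does not need, uses this
to find a weak solution in deterministic time $O(m+n\log^* n)$, and in
expected time $O(m)$. As far as we know, both bounds are new. The second
answers the question of \cite{AHMS} for weak solutions when randomization
is allowed. Deterministic linear time remains open, and we prove nothing
new about solving a game from all starting positions at once.

\section{Preliminaries}\label{sec:prelim}
The game has at most $m+n\le2m$ vertices. Payoffs need not be distinct.
We let $\log^* x$ be the number of applications of $\log_2$ needed to
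bring $x$ to at most $1$. This function is non-decreasing, and
$\log^*2^x=1+\log^* x$ for $x\ge1$.

\begin{definition}
To \emph{add} a terminal is to mark it and then, one vertex at a time and
for as long as possible, to mark any Max vertex with a marked successor
and any Min vertex with only marked successors. To \emph{sweep} a list
$t_1,\dots,t_k$ of distinct terminals is to start with no marks and add
$t_1,\dots,t_k$ in this order.

Let $A_j$ be the set of marked vertices after $j$ additions, with
$A_0=\emptyset$. The terminal $t_j$ is \emph{critical} if
$v_0\in A_j\setminus A_{j-1}$. In the \emph{strategies of the sweep}, Max
moves to his earliest marked successor and Min to his latest, where
unmarked vertices count as marked at time $\infty$.\qed
\end{definition}

A sweep, with its strategies, takes $O(m)$ time. Give each Max vertex a
counter set to $1$, and each Min vertex a counter set to its out-degree.
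For every marked vertex, process each incoming arc once by decrementing
the counter of its tail. Mark a vertex when its counter reaches $0$.

\begin{lemma}\label{lem:sweep}
From a vertex in $A_j$, Max's strategy forces play to end in
$\{t_1,\dots,t_j\}$. From a vertex outside $A_j$, Min's strategy prevents
this. In particular, $A_j$ depends only on the set $\{t_1,\dots,t_j\}$.
\end{lemma}
\begin{proof}
A marked Max vertex has a successor marked before it, and a marked Min
vertex has only such successors. Under Max's strategy, a play starting in
$A_j$ thus moves to ever earlier marks. It ends in a terminal of $A_j$,
that is, in one of $t_1,\dots,t_j$.

Outside $A_j$, a Max vertex has no successor in $A_j$ and a Min vertex
has a successor outside $A_j$, since otherwise the vertex would have been
marked. The vertices of $A_j$ were marked before all others, so Min's
strategy keeps play outside $A_j$.

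Hence $A_j$ is exactly the set of vertices from which Max can force play
to end in $\{t_1,\dots,t_j\}$.\qed
\end{proof}

All our algorithms begin by sweeping the terminals with positive payoff,
in any order. If $v_0$ stays unmarked, Min's strategy secures at most
$0$. In that case, exchange the players, negate the payoffs and try
again. If $v_0$ stays unmarked once more, the two strategies found are a
weak solution with value $0$. So, after a possible exchange, we may
assume from now on that \emph{$L$ is a list of all terminals with
positive payoff, and sweeping $L$ marks $v_0$}. By Lemma~\ref{lem:sweep},
$L$ then has a critical terminal however it is ordered, although which
terminal this is may depend on the order.

\begin{definition}
A \emph{block} is a non-empty contiguous part $S$ of $L$ such that every
payoff before $S$ is at least, and every payoff after $S$ at most, each
payoff in $S$.\qed
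\end{definition}

\begin{corollary}\label{cor:done}
If the critical terminal $t_j$ is a block by itself, then $p(t_j)$ and
the strategies of the sweep of $L$ are a weak solution.
\end{corollary}
\begin{proof}
Since $v_0\in A_j$, Max's strategy ends play in one of $t_1,\dots,t_j$,
which pay at least $p(t_j)$. Since $v_0\notin A_{j-1}$, Min's strategy
avoids $t_1,\dots,t_{j-1}$. The other terminals of $L$ pay at most
$p(t_j)$, and all remaining outcomes pay at most $0<p(t_j)$.\qed
\end{proof}

The whole list is a block. To \emph{halve} a block of size $k\ge2$ is to
rearrange it into two blocks of sizes $\lceil k/2\rceil$ and
$\lfloor k/2\rfloor$. This takes $O(k)$ time, because the median of $k$
elements can be found deterministically with $O(k)$ time and comparisons
\cite{BFPRT}. To halve a block $h$ times is to halve it, then halve each
of the pieces, and so on to depth $h$, leaving single terminals alone.
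This takes $O(kh)$ time. Each resulting block $S$ has size at most
$\lceil k/2^h\rceil\le\lceil n/2^h\rceil$, so
\begin{equation}\label{eq:size}
|S|\ge2\quad\text{implies}\quad 2^h<n\quad\text{and}\quad|S|\,2^h<2n\,.
\end{equation}

\section{Finding Weak Solutions}
\subsection{By Repeated Sweeps}\label{sec:main}
\paragraph{Algorithm.}
Let $S:=L$ and $h:=\lceil m/n\rceil$. While $|S|\ge2$, do the following
round.
\begin{enumerate}
\item Halve $S$ $h$ times.
\item Sweep $L$, and replace $S$ by the piece that contains the critical
terminal.
\item If $|S|\ge2$, let $h:=2^h$.
\end{enumerate}
Output the payoff of the terminal in $S$ and the strategies of the latest
sweep.

\paragraph{Analysis.}
Suppose that $S$ occupies positions $a+1,\dots,b$ of $L$ and contains the
critical terminal, as it does initially. This says that
$v_0\in A_b\setminus A_a$. By Lemma~\ref{lem:sweep}, rearranging $S$
changes neither $A_a$ nor $A_b$. So the critical terminal in step~2 does
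lie in one of the pieces, and the output is correct by
Corollary~\ref{cor:done}.

Every round starts with $h\le m$ and $|S|\,h\le2m$. For the first round
this follows from $|S|\le n\le m$, and for the others it follows from
\eqref{eq:size}. Hence a round takes $O(m)$ time. The quantity $\log^* h$
starts at $\log^*\frac mn$ or more, grows by one from each round to the
next, and never exceeds $\log^* m$. There are therefore at most
$1+\log^* m-\log^*\frac mn$ rounds. This proves the theorem of
\cite{AHMS}.

\begin{theorem}\label{thm:main}
A deterministic comparison-based algorithm finds a weak solution of a
simple recursive game with $n$ terminals and $m\ge n$ arcs in time
$O(m+m(\log^* m-\log^*\frac mn))$.\qed
\end{theorem}

\subsection{By Trial Additions}\label{sec:trials}
We now pass through $L$ only once, and halve a block only when adding it
whole turns out to be expensive or to mark $v_0$. Call marking a vertex
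or processing an arc a \emph{step}. Steps take amortized constant time,
and by logging them we can undo them at the same cost.

\paragraph{Algorithm.}
The parameters are integers $d_0<d_1<\cdots$ and a rule for choosing
budgets. The blocks of \emph{level} $i$ are those obtained by halving $L$
$d_i$ times; we construct them only as needed. Start with no marks, and
visit the blocks of level $0$ in list order. A block $S$ of level $i$ is
visited as follows.
\begin{enumerate}
\item If $|S|=1$, add its terminal. If this marks $v_0$, end the whole
search; otherwise return.
\item Choose a budget $B$ and start adding the terminals of $S$, allowing
at most $B$ steps. If the additions finish with $v_0$ unmarked, keep the
marks and return.
\item Otherwise $S$ \emph{fails}. Undo the trial, halve $S$
$d_{i+1}-d_i$ times, and visit the resulting blocks of level $i+1$ in
list order.
\end{enumerate}

\paragraph{Analysis.}
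When a visit begins, exactly the terminals before $S$ have been added,
and $v_0$ is unmarked. Adding all of $L$ marks $v_0$, so the search ends
in step~1, at a critical terminal that is a block by itself. One fresh
sweep then gives a weak solution by Corollary~\ref{cor:done}.

Halving is deterministic and nothing else reorders $L$, so the blocks of
all levels are determined by the input and the $d_i$, independently of
the budgets. Let $S$ occupy positions $a+1,\dots,b$. By
Lemma~\ref{lem:sweep}, the set $A_b\setminus A_a$ of vertices marked by
adding $S$ is determined as well. Let the \emph{weight} $w(S)$ be the
number of these vertices plus the number of arcs entering them. This is
the number of steps needed to add $S$. Call $S$ \emph{critical} if
$v_0\in A_b\setminus A_a$. Then:
\begin{itemize}
\item[(a)] Pairwise disjoint blocks have total weight at most $3m$, and
at most one of them is critical.
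\item[(b)] A block fails only if it is critical or $B<w(S)$.
\end{itemize}
At most $3m$ steps are kept, and the constant overhead of a visit can be
charged to the halving that created the block. The running time is thus
$O(m)$, plus the time spent halving, plus a constant times the sum of the
budgets of the failed blocks. We choose the parameters in two ways.

\subsubsection*{Doubling Budgets.}
Let $\ell=\log^* n$, $g_0=0$ and $g_{i+1}=2^{g_i}$. At level $i$, use
$d_i=\ell+g_i$ and the budget $B_i=n2^{i-\ell}$.

Constructing level $0$ takes $O(n\ell)$ time. If a block $S$ of level $i$
fails, then \eqref{eq:size} gives $g_{i+1}<n$ and
$|S|\,g_{i+1}<2n/2^\ell$. The first inequality yields
$i=\log^* g_{i+1}\le\ell$, so $B_i\le n$. The second shows that halving
$S$ takes $O(B_i)$ time. It remains to sum the budgets of the failed
blocks.

Call a failed block \emph{minimal} if none of its pieces at the next
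level fails. Every failed block contains a minimal one. The blocks that
contain a given minimal block of level $i$, itself included, have total
budget $B_0+\dots+B_i<2B_i$. Minimal blocks are pairwise disjoint. By (a)
and (b), the non-critical ones have total budget at most $3m$, and at
most one is critical, with budget at most $n$. So the sum is at most
$6m+2n$.

\begin{theorem}\label{thm:det}
A deterministic comparison-based algorithm finds a weak solution of a
simple recursive game with $n$ terminals and $m\ge n$ arcs in time
$O(m+n\log^* n)$.\qed
\end{theorem}

\begin{remark}
This implies Theorem~\ref{thm:main}, since $n\log^*\frac mn\le m$ gives
$n\log^* n\le m+m(\log^* m-\log^*\frac mn)$. For $m=n\log^* n$, the new
bound is linear and the old one is $\Theta(m\log^* n)$.
\end{remark}

\subsubsection*{Random Budgets.}
At level $i$, write $K=2^i$ and use $d_i=2K$. For each trial, draw $j$
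afresh and uniformly from $\{1,\dots,K\}$, and use the budget $B=m/2^j$.
Choosing one of several geometric scales at random is a familiar device
in online algorithms; see, e.g., \cite{ABFR}.

Constructing level $0$ takes $O(n)$ time. At level $i$, every budget is
at least $m/2^K$, so at most $3\cdot2^K+1$ blocks fail, by (a) and (b).
Each of them has size below $2n/4^K$, by \eqref{eq:size}, and is halved
$2K$ times. This takes $O(nK/2^K)$ time for the level, and $O(n)$ for all
levels together, whatever the random choices.

By (b), the expected contribution of a non-critical block $S$ of level
$i$ to the sum of failed budgets is at most
\begin{equation}
\frac1K\sum_{j\,:\,m/2^j<w(S)}\frac m{2^j}\;\le\;\frac{2w(S)}K\,.
\end{equation}
That of the critical block is at most $\frac1K\sum_{j\ge1}m/2^j=m/K$. By
(a), level $i$ contributes at most $7m/K=7m/2^i$ in expectation, and all
levels together at most $14m$. Payoffs are compared only to find their
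signs and to halve blocks, so we have proved the following.

\begin{theorem}\label{thm:rand}
A randomized comparison-based algorithm finds a weak solution of a simple
recursive game with $n$ terminals and $m\ge n$ arcs in expected time
$O(m)$. It is always correct and always makes $O(n)$ comparisons of
payoffs.\qed
\end{theorem}

\begin{remark}
If we always take $j=K$, the failed budgets sum to $O(m)$ on each level.
Trials occur only while $4^K<n$, so this recovers the other deterministic
bound of \cite{AHMS} for weak solutions: $O(m\log\log n)$ time with
$O(n)$ comparisons.
\end{remark}

\begin{remark}
The directed bottleneck path problem asks for an $s$--$t$ path whose
largest arc weight is smallest. Gorbachev \cite[Section~3]{Gorbachev}
reduces it, in linear time in the comparison model, to finding the value
of one starting position in a simple recursive game. By
Theorem~\ref{thm:rand}, it too has a randomized comparison-based
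algorithm with expected linear running time.
\end{remark}

\end{document}
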